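# Linear Bandits with General Latent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose mean reward is a linear function of $d$ observed features plus a latent term from a known but arbitrary class. Suppose the latent term could be learned with regret $T^\beta$ if the linear term were disclosed. We determine, up to logarithmic factors, the worst-case regret when it is not disclosed. For general classes it is $T^{1-2(1-\beta)/(d+2)}$, so each observed feature worsens the exponent. For convex classes it is $d^{2\beta-1}T^\beta$, and for symmetric convex classes it is $d^{\beta-1/2}T^\beta$. Thus a monotone latent term costs $d^{1/3}T^{2/3}$, whereas a Lipschitz one costs $d^{1/6}T^{2/3}$. The method also covers nonlinear observed terms. For $\beta\le2/3$, two convex classes with regret $T^\beta$ have a sum with regret $T^{(1-\beta)/(3-4\beta)}$. This exponent is optimal and reaches one at $\beta=2/3$.

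## 1. Introduction

We consider a bandit problem in which the available features explain only part of the reward. The remainder is latent, although its form may be known. The response to a treatment, for instance, may be linear in recorded attributes up to an unknown effect that increases with the dose.

Kim et al. (2025) introduced linear bandits with partially observable features. They aim at regret $\tilde O(\sqrt{(d+d_h)T})$, in which the complexities of the observed and latent parts add. Their conclusion proposes modeling the latent reward by a general function class without structural assumptions. This leads to our question: *if each part of the reward is learnable when the other is known, what is the regret of learning both?*

In regression, metric entropies add, so the sum is essentially no harder than its harder part. In bandits the answer depends on the geometry of the latent class, as Table 1 shows.

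**Table 1.** Worst-case regret, up to logarithms, when the latent class alone has regret $T^\beta$ with $1/2<\beta<1$. The first row is tight for fixed $d$. The others are tight for $d$ up to a power of $T$.

| Latent class | Regret | Results |
|---|---|---|
| Arbitrary | $T^{1-2(1-\beta)/(d+2)}$ | Theorems 1 and 3 |
| Convex | $d^{2\beta-1}T^\beta$ | Theorem 4 |
| Convex and symmetric | $d^{\beta-1/2}T^\beta$ | Theorem 4 |

The key idea for convex classes is to turn a hard family of rewards into a hard family of latent terms. This takes two steps: (i) we combine members of the family so that their observed parts cancel, and (ii) we move the center of the family so that the negative coefficients used in (i) become admissible. Step (ii) shrinks the family by a factor of about $d$, and we show that this loss is unavoidable.

Our main contributions are the following.

- We find the optimal regret exponent when nothing is assumed about the shape of the latent class. One observed feature can already turn regret $\tilde O(\sqrt T)$ into $\Omega(T^{2/3})$ (Sections 3.2 and 5.1).
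- We bound the regret for every convex latent class in terms of that class's own regret, and prove matching lower bounds (Section 5.2).
- We bound the regret of a sum of two arbitrary convex classes, and identify $T^{2/3}$ as the rate at which polynomial learnability ceases to be closed under addition (Section 5.3).

## 2. Related Works

Our problem is related to work on (i) particular latent classes and (ii) general complexity measures.

First, misspecified linear bandits have latent class $[-\varepsilon,\varepsilon]^K$. Building on Du et al. (2020), Lattimore et al. (2020) prove the tight rate $\sqrt{dT}+\varepsilon\sqrt d\,T$. This is the closest earlier result. The last row of Table 1 extends it and uses the same lower-bound construction. The first two rows show that the factor $\sqrt d$ does not persist without symmetry. Other solved cases include misspecified kernels (Bogunovic & Krause, 2021), sums of kernels (Krause & Ong, 2011), and latent terms common to all arms (Krishnamurthy et al., 2018). Dasarathy et al. (2026) study the different problem of feature coordinates that are missing at random.

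Kim et al. (2025) take the latent term to be $d_h$-sparse in a basis orthogonal to the features. We do not use their regret theorem, which cannot hold for every basis. With the single feature $e_K$ and the basis $e_1,\dots,e_{K-1}$, every reward $\Delta e_a$ has $d_h\le1$. At $T=K^6$ their bound is $O(K^3\log K)$, whereas Lemma 1(b) below gives $\Omega(K^{3.5})$.

Second, the eluder dimension (Russo & Van Roy, 2013) and the decision-estimation coefficient (Foster et al., 2021a; Chen et al., 2024) bound the regret of a given class. To our knowledge, these results do not determine the regret of a sum from that of its parts.

We borrow several tools. Our needle systems are a version of the star number (Hanneke & Yang, 2015; Foster et al., 2021b). Lemma 1 combines the information analysis of Russo & Van Roy (2016) with minimax duality, as in Bubeck et al. (2015). Lemma 2 begins with outlier removal in the style of Dunagan & Vempala (2004). Lemma 6 adapts a determinant argument from the theory of widths (see Krieg et al., 2025). Algorithm 1 is a simple form of corralling (Agarwal et al., 2017), and one construction uses the count-min principle of Cormode & Muthukrishnan (2005).

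## 3. Preliminaries

### 3.1 Notation

We write $[K]=\{1,\dots,K\}$ and denote the standard basis vectors by $e_a$. For $S\subseteq[K]$, let $\|h\|_S^2=\sum_{a\in S}h(a)^2$. Unmarked norms are Euclidean. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(KT)$. Constants $C,c$ may depend on the regret exponents and, in Theorems 1 and 3 only, on $d$.

### 3.2 Problem Formulation

A *class* is a nonempty compact set $\mathcal H\subseteq\mathbb R^K$. The agent knows $\mathcal H$, the horizon $T$, a set $S\subseteq[K]$ of available arms, and an offset $o\in\mathbb R^K$. In round $t$ it selects $a_t\in S$ and observes
$$y_t=o(a_t)+h(a_t)+\epsilon_t,$$
where $h\in\mathcal H$ is unknown and the $\epsilon_t$ are independent standard Gaussians. Define
$$\mathfrak R_T(\mathcal H)=\sup_{S,o}\ \inf_{\text{policy}}\ \sup_{h\in\mathcal H}\ \mathbb E\sum_{t=1}^T\Big(\max_{a\in S}(o+h)(a)-(o+h)(a_t)\Big).$$

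The observed features $X=(x_1,\dots,x_K)\in\mathbb R^{d\times K}$ define the class
$$\mathcal L_X=\{X^\top\theta:\theta\in\mathbb R^d\}\cap[-1,1]^K.$$
The latent term lies in a class $\mathcal G\subseteq[-1,1]^K$, and our object of study is $\mathfrak R_T(\mathcal L_X+\mathcal G)$.

A disclosed observed term acts as an offset. Hence $\mathfrak R_T(\mathcal G)$ measures the cost of learning the latent term alone. Our upper bounds hold for all $S$ and $o$. Our lower bounds for sums already hold for $S=[K]$ and $o=0$.

We say that $\mathcal G\subseteq[-1,1]^K$ has *exponent* $\beta$ if $\mathfrak R_t(\mathcal G)\le t^\beta$ for all $t\ge1$. Exponents $\alpha,\beta$ lie in $(1/2,1)$, and throughout we write
$$u=\frac{1-\alpha}{2\alpha-1},\qquad v=\frac{1-\beta}{2\beta-1},\qquad\text{so that}\quad 2\beta-1=\frac1{1+2v}.$$

We first show that complexities do not add in general.

**Theorem 1 (Lower bound for arbitrary latent classes).** *Fix $d\ge1$ and $\beta$. For all large $T$, there are $K\le T$, features $X$, and a finite class $\mathcal G$ of exponent $\beta$ such that*
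$$\mathfrak R_T(\mathcal L_X+\mathcal G)=\tilde\Omega\big(T^{1-2(1-\beta)/(d+2)}\big).$$
*There is also a class with $\mathfrak R_t(\mathcal G)=\tilde O(\sqrt t)$ for all $t$ whose sum with $\mathcal L_X$ has regret $\Omega(T^{(d+1)/(d+2)})$.*

*Sketch of proof.* Each latent reward raises one arm and carries a linear signature that nearly identifies that arm. A set of arms with similar features reveals less of the signature, but such a set also contains fewer arms. The two effects cancel, because an ellipsoid and its polar have reciprocal volumes. An unknown linear term erases the signature altogether. The full proof is in Appendix A.1.

## 4. Removing the Observed Part of the Reward

### 4.1 Needle Systems

**Definition 1.** A *needle system* in $\mathcal H$ of size $N$ and height $\eta>0$ consists of a set $S$ of $N$ arms, a center $h_0\in\mathcal H$, and elements $h_a\in\mathcal H$ for $a\in S$. The differences $\mu_a=h_a-h_0$ must satisfy
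$$\mu_a(a)\ge\eta,\qquad\sum_{b\in S\setminus\{a\}}\mu_a(b)^2\le\eta^2.$$
Let $\eta_N(\mathcal H)$ be the supremum of the attainable heights, or zero if there is no such system.

Deleting arms preserves a needle system, so $\eta_N$ is nonincreasing in $N$. In a convex class we can move each $h_a$ toward $h_0$. This gives every smaller height, and lets us *normalize* the system so that $\mu_a(a)=\eta$ and $\|\mu_a\|_S^2\le2\eta^2$.

**Lemma 1 (Needles and regret).** *Let $\mathcal H\subseteq[-2,2]^K$.*

*(a) Put $M=K$ if $\mathcal H$ is convex, or $M=|\mathcal H|$ if it is finite. For every $N$,*
$$\mathfrak R_T(\mathcal H)\le T\eta_N(\mathcal H)+1+C\log(4T)\sqrt{NT\log M}.$$

*(b) If $K\ge256$, $0<\Delta\le\frac18\sqrt{K/T}$, and $\Delta e_a\in\mathcal H$ for all $a$, then $\mathfrak R_T(\mathcal H)\ge T\Delta/4$.*

*(c) If $\mathcal H$ is convex and $tr\ge\mathfrak R_t(\mathcal H)+\sqrt t$, then $\eta_N(\mathcal H)\le4r$ for all $N\ge1024\,tr^2$. In particular, a convex class of exponent $\beta$ has $\eta_N\le CN^{-v}$ for all $N$.*

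### 4.2 Projection with Recentering

The next lemma nearly cancels $n$ coordinates attached to a needle system. It keeps a constant fraction of the needles and respects convex constraints.

**Lemma 2 (Recentering).** *Take a normalized needle system of size $N\ge128n$ and vectors $z_a\in\mathbb R^n$, $a\in S$, with $\|z_a\|\le\rho$. Put $\lambda=2n\log(e+N\rho^2)$. There are sets $U'\subseteq U\subseteq S$ with $|U'|\ge N/4$, and a matrix $P$, such that the operation*
$$\tilde\xi_a=\xi_a-\sum_{b\in U}P_{ab}\xi_b\qquad(a\in U)$$
*on families of vectors has the following properties.*

1. *We have $\|\tilde z_a\|\le1$, and $\sum_{U}\|\tilde\xi_a\|^2\le\sum_U\|\xi_a\|^2$ for every family $(\xi_a)$.*
2. *We have $\tilde\mu_a(a)\ge\eta/2$ for all $a\in U'$.*
3. *If a convex set $\mathcal C$ contains $c_0$ and every $c_0+\xi_a$, then it contains a point $\bar c$ and every $\bar c+\tilde\xi_a/\Lambda$, where $\Lambda=4\lambda$. If $\mathcal C=-\mathcal C$, one may take $\Lambda=4\sqrt\lambda$.*

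Call $\mathcal F$ *$(n,\tau)$-approximable* if, for every $S$ and $f_0\in\mathcal F$, some subspace of $\mathbb R^S$ of dimension at most $n$ lies within $\|\cdot\|_S$-distance $\tau\sqrt{|S|}$ of every $f-f_0$, $f\in\mathcal F$. The class $\mathcal L_X$ is $(d,0)$-approximable.

**Theorem 2 (Needles in a sum).** *Let $\mathcal F,\mathcal G\subseteq[-1,1]^K$ be convex, and let $\mathcal F$ be $(n,\tau)$-approximable. For $N\ge n$, $M=2^{16}N$ and $T\ge1$,*
$$\eta_M(\mathcal F+\mathcal G)\le\frac1T+2\tau\sqrt M+Cn\log(2NT)\,\max\{\eta_N(\mathcal F),\eta_N(\mathcal G)\}.$$
*If both classes are symmetric, the factor $n\log(2NT)$ may be replaced by its square root.*

The proofs are in Appendices A.2–A.4.

## 5. Proposed Algorithm and Regret Analysis

### 5.1 Arbitrary Latent Classes

Algorithm 1 tries each plausible observed term as an offset for a policy designed for $\mathcal G$. It maintains a lower estimate $\ell$ of the optimal mean and uses it to stop poor runs early.

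> **Algorithm 1: Scan and Commit**
>
> **Input:** $X,\mathcal G,\beta,S,o,T$. Put $\omega_\tau=\sqrt{6\tau\log(2T)}$.
>
> 1. Discard arms with $o(a)<\max_So-4$. Set $\ell=\max_So-2$, and store a maximizer of $o$ as a one-term arm sequence.
> 2. For $\tau=1,2,4,\dots$ not exceeding $T^{2/(d+2)}$, and for each $f$ in a smallest $\frac1{4\sqrt\tau}$-net of $\mathcal L_X$ in the supremum norm, repeat the following $\lceil2\log_2T\rceil$ times.
>    - Start a fresh policy of horizon $\tau$ whose expected regret on $\mathcal G$, with offset $o+f$, is at most $2\tau^\beta$.
>    - Abort it if its total reward after $j$ rounds is below $j\ell-9\tau^\beta-\omega_\tau$.
>    - If it finishes with total reward $Y$ and $(Y-\omega_\tau)/\tau>\ell$, set $\ell=(Y-\omega_\tau)/\tau$ and store its arm sequence.
> 3. Replay the last stored sequence cyclically.

**Theorem 3 (Regret for arbitrary latent classes).** *If $\mathcal G$ has exponent $\beta$, then for every $X$, Algorithm 1 has expected regret*
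$$O\big(T^{1-2(1-\beta)/(d+2)}\log^{3/2}T\big).$$

This matches Theorem 1. In the worst case, $T$ rounds with an unknown linear term achieve the same average regret as $T^{2/(d+2)}$ rounds with a known one.

### 5.2 Convex Latent Classes

**Theorem 4 (Regret for convex latent classes).** *Put $D=d$ for convex classes and $D=\sqrt d$ for symmetric convex classes.*

*(a) For every such class $\mathcal G\subseteq[-1,1]^K$ and every $X$,*
$$\mathfrak R_T(\mathcal L_X+\mathcal G)=\tilde O\Big(\sqrt{dT}+\frac{\mathfrak R_{D^2T}(\mathcal G)}{D}\Big).$$

*(b) For every $\beta$ there is $c>0$ with the following property. For all large $T$ and $d\le T^c$, there are $K\le T$, features $X$, and such a class $\mathcal G$ of exponent $\beta$ with*
$$\mathfrak R_T(\mathcal L_X+\mathcal G)=\tilde\Omega\big(D^{2\beta-1}T^\beta\big).$$

If $\mathcal G$ is convex and $\mathfrak R_t(\mathcal G)\le\sqrt{d_ht}$, part (a) gives $\tilde O(\sqrt{(d+d_h)T})$. The additive form sought by Kim et al. (2025) therefore holds for every convex class with square-root regret. By Theorem 1, it fails without convexity. For $\mathcal G=[-\varepsilon,\varepsilon]^K$, part (a) recovers the rate of Lattimore et al. (2020).

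Both values of $D$ occur for familiar classes.

**Corollary 1.** *Consider the worst case of $\mathfrak R_T(\mathcal L_X+\mathcal G)$ over $K\le T$ and $X$.*

- *For the nondecreasing vectors in $[-1,1]^K$, it is $\tilde\Theta(d^{1/3}T^{2/3})$ when $d\le T$.*
- *For the vectors in $[-1,1]^K$ with $|g(a)-g(b)|\le|a-b|/K$, it is $\tilde\Theta(d^{1/6}T^{2/3})$ when $d\le\sqrt T$.*

### 5.3 Nonlinear Observed Terms

We now replace $\mathcal L_X$ by an arbitrary convex class. For $\alpha\le\beta$, define
$$\gamma=\frac12+\frac{2\beta-1}{2(3-4\alpha)}\quad\text{if }2\alpha+\beta<2,\qquad\gamma=1\quad\text{otherwise.}$$

**Theorem 5 (Sums of convex classes).**

*(a) If convex classes $\mathcal F$ and $\mathcal G$ have exponents $\alpha\le\beta$, then $\mathfrak R_T(\mathcal F+\mathcal G)=\tilde O(T^\gamma)$.*

*(b) Suppose $\beta\le2/3$ or $\alpha\ge2/3$. For every $\varepsilon>0$ and all large $T$, some such pair on $K\le T$ arms has $\mathfrak R_T(\mathcal F+\mathcal G)\ge T^{\gamma-\varepsilon}$.*

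Part (b) covers every case with $\alpha=\beta$. For example, two classes of exponent $3/5$ can have a sum with regret $T^{2/3-\varepsilon}$. Two classes of exponent $2/3$ can have a sum with regret $T^{1-\varepsilon}$.

## 6. Conclusion

We determined the worst-case cost of learning a linear term together with a general latent term. Without structure, the observed dimension enters the regret exponent. Convexity reduces the cost to a polynomial factor in $d$, and symmetry reduces that factor to its square root.

The latent class is assumed known, and the upper bounds in Theorems 4 and 5 use minimax duality, so they do not provide efficient algorithms. We also do not know whether Theorem 5(a) is sharp when $\alpha<2/3<\beta$.

## Appendix A. Missing Proofs

Lemmas 3–6 are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

**Construction.** Put
$$t_0=T^{2/(d+2)},\qquad\Delta=t_0^{\beta-1},\qquad n=t_0\Delta^2,\qquad K=\lceil T\Delta^2\rceil=\lceil nt_0^{d/2}\rceil.$$
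Draw $x_a,\theta_a$, $a\in[K]$, independently and uniformly from the unit ball of $\mathbb R^d$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a family of sets of VC dimension $V$, with probability at least $1/2$, every set of probability $p$ contains at most $2Kp+CV\log K$ of $K$ independent samples. Products of two ellipsoids have VC dimension bounded in terms of $d$. Fix a realization of the pairs $(x_a,\theta_a)$ that satisfies the inequality for this family, and in which any $d$ of the $x_a$ are linearly independent. Let
$$g_a=\Delta e_a-X^\top\theta_a,\qquad\mathcal G_0=\{g_a:a\in[K]\}\subseteq[-2,2]^K.$$

**Needles in $\mathcal G_0$.** Take a system of size $N$ and height $\eta$, with center $g_{j_0}$ and $h_a=g_{j(a)}$. Delete arm $j_0$. On the remaining arms,
$$\mu_a(b)=\Delta\mathbf 1\{b=j(a)\}+Y_{ab},\qquad Y_{ab}=\langle x_b,\theta_{j_0}-\theta_{j(a)}\rangle,$$
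and $Y$ has rank at most $d$.

Consider the arms with $j(a)\ne a$. The graph joining $a$ to $j(a)$ has out-degree at most one, so it is 3-colorable. Within one color, $\mu_a(b)=Y_{ab}$, and Lemma 4 allows at most $2d$ arms. Delete these at most $6d$ arms.

Now $\mu_a(b)=Y_{ab}$ off the diagonal. By Lemma 4, at most $5d$ arms have $|Y_{aa}|\ge\eta/2$. Delete them too, leaving a set $S'$ with $|S'|\ge N-11d-1$.

If $S'$ is nonempty, then $\eta\le\Delta+\eta/2$. Hence
$$\eta_{11d+2}(\mathcal G_0)\le2\Delta.\tag{1}$$

Suppose next that $|S'|\ge\max\{n,d\}$, and put $\Sigma=|S'|^{-1}\sum_{b\in S'}x_bx_b^\top$. Each row of $Y$ has squared norm at most $\frac54\eta^2\le5\Delta^2$ on $S'$. Thus every $a\in S'$ satisfies
$$(\theta_a-\theta_{j_0})^\top\Sigma(\theta_a-\theta_{j_0})\le5\Delta^2/n=5/t_0.$$
At least half of these arms also satisfy $x_a^\top\Sigma^{-1}x_a\le2d$. The product of the two ellipsoids has probability at most $(10d/t_0)^{d/2}$, since the determinants cancel. Therefore $|S'|\le C(n+\log K)$, and
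$$\eta_N(\mathcal G_0)=0\quad\text{for }N\ge C(n+\log K).\tag{2}$$

**Regret.** Apply Lemma 1(a), using (1) for $t\le t_0$ and (2) for $t>t_0$. In these ranges $t\Delta\le t^\beta$ and $\sqrt{nt}\le t^\beta$, respectively. So $\mathfrak R_t(\mathcal G_0)\le Ct^\beta\log^2(2Kt)$.

By Lemma 5, $\mathcal G=\mathcal G_0/k$ has exponent $\beta$ for some polylogarithmic $k\ge8$. The sum $\mathcal L_X+\mathcal G$ contains every $(\Delta/k)e_a$. Lemma 1(b) gives regret at least $T\Delta/(4k)$, as claimed. For the second statement, use the same construction with $\beta=1/2$ and $k=8$, omitting Lemma 5. ∎

### A.2 Proof of Lemma 1

**(a)** Integrating Lemma 3 over $\eta\in[\eta_N+1/T,4]$ gives, in its notation,
$$\mathbb E(h-h_0)(A)\le\eta_N+1/T+2\sqrt N\,\epsilon\log(4T).\tag{3}$$

Fix $S$, $o$ and a finitely supported prior on $\mathcal H$, and run Thompson sampling. Condition on the history. Let $A$ be the optimal arm, with ties broken by index. The played arm $A'$ is an independent copy of $A$. The offset cancels, so the expected regret of the round is $\mathbb E(h-\bar h)(A)$, where $\bar h=\mathbb Eh$.

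Given $A'$, the observation $y$ is sub-Gaussian with variance proxy $5$. By the Donsker–Varadhan formula, a law that shifts its mean by $\delta$ has divergence at least $\delta^2/10$ from it.

If $\mathcal H$ is convex, apply (3) to the pair $(A,\mathbb E[h\mid A])$ with center $\bar h$. Then $\epsilon^2\le10\,I(A;y\mid A')$.

If $\mathcal H$ is finite, apply (3) to $(A,h)$, with an independent posterior draw $h_0$ as center, and average over $h_0$. Then
$$\mathbb E\epsilon^2=2\,\mathbb E(h-\bar h)(A')^2\le20\,I(h;y\mid A').$$

In both cases the expected information terms sum to at most $\log M$ over all rounds. Cauchy–Schwarz gives the stated bound on the Bayesian regret.

On a finite subset of $\mathcal H$, the regret vectors of randomized policies form a convex set. The minimax theorem therefore gives the same bound for the minimax regret on that subset. For fixed $o$ and $T$, Pinsker's inequality shows that expected regret is Lipschitz in $h$, uniformly over policies. Taking arbitrarily fine nets proves (a).

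**(b) and (c)** Consider $N\ge256$ normalized needles $\mu_a$ of height $\eta\le\frac18\sqrt{N/T}$, used as mean rewards. Delete every arm $b$ with $\sum_a\mu_a(b)^2>4\eta^2$. At least $N/2$ arms remain.

Fix a policy on the remaining arms, and let $\mathbb E_0$ refer to zero mean rewards. By averaging, some remaining $a$ satisfies
$$\mathbb E_0\sum_t\mu_a(a_t)^2\le8T\eta^2/N.$$
The divergence from the zero model to $\mu_a$ is then at most $1/16$, so their total variation distance is below $1/4$.

Let $Z$ be the fraction of rounds with $\mu_a(a_t)\ge\eta/2$. We have $\mathbb E_0Z\le32/N\le1/8$, so $\mathbb E_{\mu_a}Z\le1/2$. The regret under $\mu_a$ is therefore at least $T\eta/4$.

For (b), take $\mu_a=\Delta e_a$. No arm is deleted in this case.

For (c), suppose $\eta_N>4r$. Shrink a system to height $4r\le\frac18\sqrt{N/t}$ and use the offset $-h_0$. This gives $\mathfrak R_t\ge tr$, a contradiction. For a class of exponent $\beta$ and $N\ge4096$, take $r=2t^{\beta-1}$ and $t=\lfloor(N/4096)^{1/(2\beta-1)}\rfloor$. Smaller $N$ are covered by boundedness. ∎

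### A.3 Proof of Lemma 2

Start from $U=S$ and write $\Sigma_U=\mathrm{Id}+\sum_{a\in U}z_az_a^\top$. While some $a\in U$ has $z_a^\top\Sigma_U^{-1}z_a>\lambda/N$, delete it. Each deletion multiplies $\det\Sigma_U$ by at most $e^{-\lambda/N}$. The determinant always lies in $[1,(1+N\rho^2)^n]$, so at most $N/2$ arms are deleted.

Let $Z$ have rows $z_a^\top$, $a\in U$, and put $P=Z\Sigma_U^{-1}Z^\top$. Then
$$0\preceq P\preceq\mathrm{Id},\qquad\|P\|_F^2\le n,\qquad|P_{ab}|\le\lambda/N.$$

*Property 1.* A singular value $\sigma$ of $Z$ becomes $\sigma/(1+\sigma^2)\le1$ in $(\mathrm{Id}-P)Z$. Moreover, $\mathrm{Id}-P$ is a contraction.

*Property 2.* By Cauchy–Schwarz,
$$\sum_{a\in U}\Big|\sum_{b\in U}P_{ab}\mu_b(a)\Big|\le\eta\sqrt{2nN}.$$
At most $2\sqrt{2nN}\le N/4$ of the terms exceed $\eta/2$. Let $U'$ consist of the other arms.

*Property 3.* Put $\bar c=c_0+\frac1{4N}\sum_{b\in U}\xi_b$. Then
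$$\bar c+\frac{\tilde\xi_a}{4\lambda}=c_0+\frac{\xi_a}{4\lambda}+\sum_{b\in U}\Big(\frac1{4N}-\frac{P_{ab}}{4\lambda}\Big)\xi_b.$$
The coefficients of the $\xi$'s are nonnegative and sum to at most one. Hence both points lie in $\mathcal C$.

If $\mathcal C$ is symmetric, then $\xi_b\in2\mathcal C$ and $\sum_b|P_{ab}|\le\sqrt{NP_{aa}}\le\sqrt\lambda$. Thus $\tilde\xi_a\in4\sqrt\lambda\,\mathcal C$, and we take $\bar c=0$. ∎

### A.4 Proof of Theorem 2

Take a normalized system in $\mathcal F+\mathcal G$ of size $M$ and height $\eta\ge\max\{1/T,2\tau\sqrt M\}$. Decompose its center and its elements, so that $\mu_a=\phi_a+\psi_a$ with $\phi_a=f_a-f_0$ and $\psi_a=g_a-g_0$.

Project $\phi_a$, restricted to $S$, onto the approximating subspace. Let $z_a$ be $2/\eta$ times the coordinates of this projection in an orthonormal basis. Then $\|z_a\|\le4T\sqrt M$.

Apply Lemma 2. Property 1, used separately for the projections and the approximation errors, gives
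$$\Big(\sum_U\|\tilde\phi_a\|_S^2\Big)^{1/2}\le\frac\eta2\sqrt M+\tau M\le\eta\sqrt M.$$
Since $\tilde\psi_a=\tilde\mu_a-\tilde\phi_a$, the corresponding quantity for $\tilde\psi$ is at most $3\eta\sqrt M$.

By Property 2, one of the families $\xi\in\{\phi,\psi\}$ has $\tilde\xi_a(a)\ge\eta/4$ on at least $M/8$ arms. Let $A$ be uniform on those arms. By Property 3, the points $\bar c$ and $\bar c+\tilde\xi_A/\Lambda$ belong to the corresponding class.

Use these as $h_0$ and $h$ in Lemma 3, at height $\eta'=\eta/(4\Lambda)$. The event in that lemma has probability one, while
$$\epsilon\le\frac{24\eta}{\Lambda\sqrt M},\qquad\frac{2\sqrt N\epsilon}{\eta'}\le192\sqrt{N/M}<1.$$
Hence $\eta'\le\max\{\eta_N(\mathcal F),\eta_N(\mathcal G)\}$. Substituting the value of $\Lambda$ finishes the proof. ∎

### A.5 Proof of Theorem 3

Let $\mu^\star$ be the optimal mean and put $t_0=T^{2/(d+2)}$. Step 1 keeps an optimal arm and leaves gaps of at most $8$.

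With probability at least $1-1/T$, the noise over every interval of $j$ rounds sums to at most $\omega_j$ in absolute value. On this event, $\ell$ never exceeds the average mean of the stored sequence. In particular, $\ell\le\mu^\star$.

Fix $\tau$, and let $f$ be the net point nearest to the true linear term. Consider one of its runs, continued with fresh noise if it is aborted. If $f$ were the true linear term, Markov's inequality would give regret at most $8\tau^\beta$ with probability at least $3/4$.

Passing to the true model changes the law of the run by at most $1/8$ in total variation, and changes its regret by at most $\sqrt\tau/2$. So, conditionally on the past, its true regret is at most $9\tau^\beta$ with probability at least $1/2$. On the noise event such a run is never aborted, because regret is nondecreasing along the run.

The repetitions therefore ensure that, with probability at least $1-2/T$, every completed stage $\tau$ ends with
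$$\mu^\star-\ell\le(9\tau^\beta+2\omega_\tau)/\tau.\tag{4}$$

Every run passes the abort test until its last round. Its regret is thus at most
$$\tau(\mu^\star-\ell)+9\tau^\beta+2\omega_\tau+8=O\big(\tau^\beta\sqrt{\log T}\big).$$
Here we used (4) for the preceding stage, or $\mu^\star-\ell\le4$ in the first stage.

The set $\mathcal L_X$ is the unit ball of a normed space of dimension at most $d$, so the net has at most $(9\sqrt\tau)^d$ points. Step 2 therefore costs $O(t_0^{d/2+\beta}\log^{3/2}T)$. By (4), Step 3 costs $O(Tt_0^{\beta-1}\sqrt{\log T})$. Finally,
$$t_0^{d/2+\beta}=Tt_0^{\beta-1}=T^{1-2(1-\beta)/(d+2)}.\qquad∎$$

### A.6 Proof of Theorem 4

**(a)** We may assume $d\le T$. Put
$$t=D^2T,\qquad r=\frac{\mathfrak R_t(\mathcal G)+\sqrt t}{t},\qquad N=3d+\lceil1024\,tr^2\rceil.$$
Lemma 4 gives $\eta_N(\mathcal L_X)=0$, and Lemma 1(c) gives $\eta_N(\mathcal G)\le4r$. Theorem 2 with $n=d$ and $\tau=0$, followed by Lemma 1(a), bounds the regret by
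$$\tilde O\big(DTr+\sqrt{NT}\big)=\tilde O\big(\sqrt{dT}+DTr\big).$$
This proves (a), since $DTr=\mathfrak R_t(\mathcal G)/D+\sqrt T$.

**(b)** Put $K=\lceil(D^2T)^{2\beta-1}\rceil$ and $L=\log K$. Choose $c$ so small that $K\le T$ and $d^{1+3v}\le K^v$. Note that
$$DK^{-v}\le\sqrt{K/T},\qquad TDK^{-v}=\Omega\big(D^{2\beta-1}T^\beta\big).$$

It suffices to construct $X$ and a class $\mathcal G_0\subseteq[-1,1]^K$ of the required type with two properties:

- $\eta_N(\mathcal G_0)\le L^CN^{-v}$ for all $N$;
- $\mathcal L_X+\mathcal G_0$ contains every $\Delta e_a$, where $\Delta=DK^{-v}/(8\sqrt L)$.

Lemma 5 and Lemma 1(b) then give the result.

*Symmetric case.* Let $\mathcal G_0=[-K^{-v}/2,K^{-v}/2]^K$, which has $\eta_N\le N^{-v}$. By Hoeffding's inequality for random sign vectors, there are unit vectors $x_a\in\mathbb R^d$ with $|\langle x_a,x_b\rangle|\le4\sqrt{L/d}$ for $a\ne b$. Then $\Delta e_a-\Delta X^\top x_a\in\mathcal G_0$.

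*Convex case: construction.* Let $X$ have independent standard Gaussian entries. Let each column of $V\in\mathbb R^{d\times K}$ independently be the average of $\lceil L\rceil$ independent, uniformly random standard basis vectors. Put $n=\lceil64L\rceil$ and $N_0=128(d^3+n)$. With positive probability, the following hold.

1. All entries of $X$ are at most $3\sqrt L$ in absolute value.
2. For every set $S$ of $N_0$ arms, the submatrix $X_S$ has at most $n$ singular values below $\sqrt{N_0}/4$.
3. For every $W\subseteq[d]$ with $|W|\le d/8$, at most $d$ columns of $V$ are supported in $W$.

Statement 1 is a union bound.

For statement 2, we use the bound $\mathbb P(\sigma_{\min}(X_S)\le\sqrt{N_0}-\sqrt d-x)\le e^{-x^2/2}$ (Davidson & Szarek, 2001). It shows that the set $\{\sigma_{\min}\ge\sqrt{N_0}/2\}$ has Gaussian measure at least $1/2$. By Mirsky's inequality, a matrix violating statement 2 is at Frobenius distance at least $\sqrt{nN_0}/4$ from this set. Gaussian concentration bounds the probability of this by $e^{-nN_0/32}\le K^{-2N_0}$. There are at most $K^{N_0}$ sets $S$.

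For statement 3, a column is supported in a given $W$ with probability at most $K^{-2}$. The total failure probability is thus at most $2^dK^{-(d+1)}$.

Let $H=\mathrm{Id}-X^\top V$ and $\mathcal H=\{Hq:q\text{ a probability vector}\}$. Then $\mathcal H\subseteq[-4\sqrt L,4\sqrt L]^K$. We claim that
$$\eta_{N_0}(\mathcal H)\le CL^3/d.\tag{5}$$

*Proof of (5).* Take a normalized system of size $N_0$, and write $\mu_a=H\xi_a$ with $\xi_a=q_a-q_0$. Its height satisfies $\eta\le8\sqrt L$.

Let $z_a$ be $\sqrt{N_0}$ times the coordinates of $V\xi_a$ along the exceptional singular directions in statement 2. Apply Lemma 2 with $\mathcal C$ the probability simplex. Here $\Lambda=O(L^2)$. At least $N_0/8$ arms satisfy both
$$\tilde\mu_a(a)\ge\eta/2\qquad\text{and}\qquad\|\tilde\mu_a\|_S\le4\eta.$$

Let $\bar q$ be the new center, and put $W=\{i:(V\bar q)_i>8/d\}$. By statement 3, one of these arms $a$ has $V_{ia}\ge1/\lceil L\rceil$ for some $i\notin W$. Fix this $a$, and put $y=V\tilde\xi_a$.

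The exceptional component of $y$ has norm at most $N_0^{-1/2}$. Also, $X^\top y=\tilde\xi_a-\tilde\mu_a$ has norm at most $2\Lambda+4\eta$ on $S$. Therefore
$$\|y\|\le\frac{1+8\Lambda+16\eta}{\sqrt{N_0}}\le CL^2d^{-3/2}.$$
The vector $q=\bar q+\tilde\xi_a/\Lambda$ is nonnegative, so
$$\tilde\xi_a(a)\le\Lambda q(a)\le\Lambda\lceil L\rceil(Vq)_i\le\lceil L\rceil\big(8\Lambda/d+\|y\|\big)\le CL^3/d.$$
Finally, $|\langle x_a,y\rangle|\le3\sqrt{dL}\,\|y\|\le CL^3/d$. Since $\eta/2\le\tilde\xi_a(a)-\langle x_a,y\rangle$, claim (5) follows.

*Convex case: conclusion.* Take $\mathcal G_0=\Delta\mathcal H$. Its sum with $\mathcal L_X$ contains every $\Delta e_a$. For $N<N_0$,
$$\eta_N(\mathcal G_0)\le dK^{-v}\le d^{-3v}\le L^CN^{-v}.$$
For $N_0\le N\le K$, claim (5) gives $\eta_N(\mathcal G_0)\le CL^3K^{-v}$. For $N>K$ there is no needle system. ∎

### A.7 Proof of Corollary 1

**Upper bounds.** Split the arms of a system of size $N\ge5$ into $p=\lfloor N/5\rfloor$ groups of five consecutive arms. In the monotone case, choose a group on which $h_0$ increases by at most $2/p$. In the Lipschitz case, choose a group spanning at most $K/p$ positions.

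Let $a$ be its first arm. One of the other four arms $b$ has $\mu_a(b)\le\eta/2$. In both cases,
$$\eta/2\le\mu_a(a)-\mu_a(b)\le2/p.$$
Thus $\eta_N=O(1/N)$, and Lemma 1(a) gives $\mathfrak R_t(\mathcal G)=\tilde O(t^{2/3})$. Now apply Theorem 4(a).

**Lower bounds.** The Lipschitz class contains the cube of Appendix A.6 with $v=1$ and $K=\lceil(dT)^{1/3}\rceil$. That construction needs only $K\le T$, and Lemma 1(b) applies to it directly.

For the monotone class, put $k=\lfloor(T/d)^{1/3}\rfloor$, $K=dk$ and $\Delta=\frac18\sqrt{K/T}\le\frac1{2k}$. Define the $i$th feature by
$$x^{(i)}(b)=\min\Big\{1,\frac{(b-(i-1)k)_+}{2k}\Big\}.$$
If $(i-1)k<a\le ik$, then $x^{(i)}+\Delta e_a$ is nondecreasing and lies in $[0,1]^K$. So every $\Delta e_a$ belongs to $\mathcal L_X+\mathcal G$. Lemma 1(b) gives regret $\Omega(\sqrt{KT})=\Omega(d^{1/3}T^{2/3})$. ∎

### A.8 Proof of Theorem 5

Put
$$s=v-\frac{1+2v}{1+2u},\qquad\text{so that}\qquad1+2s=\frac{3-4\alpha}{2\beta-1}.$$

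**(a)** We may assume $2\alpha+\beta<2$. Then $s>0$, $u>1$ and $u\ge v$. By Lemmas 1(c) and 6, $\mathcal F$ is $(n,Cn^{1/2-u})$-approximable for every $n$. Choose
$$N=\lceil T^{1/(1+2s)}\rceil,\qquad n=\lceil N^{(1+2v)/(1+2u)}\rceil\le N.$$
Then $\sqrt N\,n^{1/2-u}\le nN^{-v}\le2N^{-s}$. Theorem 2 and Lemma 1(a) give regret $\tilde O(TN^{-s}+\sqrt{NT})=\tilde O(T^\gamma)$.

**(b)** The case $\alpha\ge2/3$ follows from the case $\alpha=\beta=2/3$. So assume $u\ge v\ge1$, which gives $0\le s\le u-1$.

*Construction.* Fix an integer $J$, on which constants in this proof may depend. The arms are the $K=B^J$ leaves of a $B$-ary tree of depth $J$, where $B=\lfloor T^{1/(J(1+2s))}\rfloor$. A *cell* of level $j$ is the set of leaves below a node of depth $j$. Let $E_j(a,b)$ indicate that $a$ and $b$ share a cell of level $j$. Put
$$c_j=B^{-j(u-1)},\qquad\Delta=K^{-s},\qquad Q_\delta=\sum_{j=0}^Jc_jE_j+\delta\,\mathrm{Id}.$$
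With $\mathcal P=\{q\ge0:\sum_aq(a)\le1\}$, define $\mathcal F_0=-Q_0\mathcal P$ and $\mathcal G_0=Q_\Delta\mathcal P$. Their sum contains every $\Delta e_a$. We show that, for large $B$ and all $N$,
$$\eta_N(\mathcal F_0)\le B^2N^{-u},\qquad\eta_N(\mathcal G_0)\le B^2N^{-v}.\tag{6}$$
Take a normalized system in either class, and let $\delta\in\{0,\Delta\}$ accordingly.

*Step 1: make the arm set regular.* Proceed from the leaves to the root. Suppose the occupied cells of the current level have $b_1,b_2,\dots$ occupied children. Since $\sum_ib_i=\sum_{k\le B}\#\{i:b_i\ge k\}$, some $k$ satisfies
$$k\cdot\#\{i:b_i\ge k\}\ge\frac{\sum_ib_i}{1+\log B}.$$
Keep exactly $k$ children in each cell with $b_i\ge k$, and discard the other cells.

This reduces the size of the system by a factor of at most $(1+\log B)^J$ in total. Call the remaining set $S$ and its size $N$. Every occupied cell of level $j$ now contains the same number $n_j$ of arms, and
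$$n_j\le Bn_{j+1},\qquad N\le B^jn_j\le K.$$

*Step 2: move all mass onto $S$.* All vectors in this step are restricted to $S$. For an occupied cell $\Gamma$ of level $i<J$, let $\kappa_\Gamma=\sum_{j\le i}c_j\mathbf 1_{\Gamma_j}$, where $\Gamma_j$ is its ancestor of level $j$. A column of $Q_\delta$ indexed outside $S$ equals some $\kappa_\Gamma$.

By regularity, $Q_\delta$ maps the uniform distribution on $\Gamma\cap S$ to $\kappa_\Gamma+w\mathbf 1_\Gamma$ for some $w\ge0$. Thus $\kappa_\Gamma$ is a convex combination of this image and the vector $\kappa$ of the parent cell, read as zero for the root.

By induction, every column is the image of an element of $\mathcal P$ supported on $S$. We may therefore write $\mu_a=\pm Q_\delta(q_a-q_0)$ on $S$, with $q_a,q_0\in\mathcal P$ supported on $S$.

*Step 3: bound the masses along one path.* Descend from the root, always choosing the occupied child of least $q_0$-mass. This gives cells $\Gamma_0\supseteq\dots\supseteq\Gamma_J=\{a\}$ with $q_0(\Gamma_j)\le n_j/N$. Put $\xi=q_a-q_0$.

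On $\mathbb R^S$ we have $Q_\delta=\sum_jc_jn_j\Pi_j+\delta\,\mathrm{Id}$, where $\Pi_j$ averages over cells of level $j$. These projections commute, so $c_jn_j\|\Pi_j\xi\|\le\|\mu_a\|_S\le2\eta$. Consequently,
$$|\xi(\Gamma_j)|\le\frac{2\eta}{c_j\sqrt{n_j}}.\tag{7}$$
For $i\ge j$, both $q_a(\Gamma_i)$ and $q_0(\Gamma_i)$ lie between $0$ and $q_0(\Gamma_j)+|\xi(\Gamma_j)|$. Hence
$$|\xi(\Gamma_i)|\le\frac{n_j}N+\frac{2\eta}{c_j\sqrt{n_j}}\qquad(i\ge j).\tag{8}$$

*Step 4: bound the height.* We have
$$\eta\le\sum_ic_i|\xi(\Gamma_i)|+\delta|\xi(a)|.$$
Put $n_\star=64(J+1)^2$. If $N<n_\star$, the bound $\eta\le J+2$ suffices.

Otherwise, let $j$ be the last level with $n_j\ge n_\star$. Then $n_j<Bn_\star$ and $c_{j+1}\le(n_\star/N)^{u-1}$. Using (7) for $i\le j$ and (8) for $i>j$ gives
$$\sum_ic_i|\xi(\Gamma_i)|\le\eta/4+(J+1)B(n_\star/N)^u.$$
For $\mathcal F_0$, this proves $\eta\le CBN^{-u}$.

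For $\mathcal G_0$, it remains to bound $\Delta|\xi(a)|$. Now let $j$ be the last level with $c_j\sqrt{n_j}\ge8\Delta$. It exists because $N\ge64$, and $j<J$ because $c_J\le\Delta$. With $m=n_{j+1}$ and $p=B^{j+1}$, inequality (8) gives
$$\Delta|\xi(a)|\le\eta/4+B\Delta m/N.$$
We know that $N\le pm\le K$ and $m<64\Delta^2p^{2u-2}$. Put $\nu=\Delta K^v$, so that $\nu^{1+2u}=K^{1+2v}$.

- If $p\ge\nu$, then $\Delta p^{v-1}m^v\le\Delta K^v/p\le1$.
- If $p<\nu$, then $m\le64\Delta^2\nu^{2u-2}=64K/\nu$, and so $\Delta p^{v-1}m^v\le64^v$.

Since $v\ge1$, both cases give $\Delta mN^{v-1}\le\Delta p^{v-1}m^v\le64^v$. Thus $\eta\le CBN^{-v}$. The loss in Step 1 is polylogarithmic in $B$, which proves (6).

*Conclusion.* Divide both classes by $J+2$, and apply Lemma 5 with a common integer $k\ge8$. For large $B$ we may take $k\le B^{C'}$, where $C'$ depends only on $\alpha$ and $\beta$. The resulting classes have exponents $\alpha$ and $\beta$.

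Since $\Delta/\sqrt{K/T}\to1$, Lemma 1(b) applies to their sum. It gives regret at least
$$\frac{T\Delta}{4k(J+2)}\ge c\,T^{\gamma-C'/J}.$$
Choosing $J>C'/\varepsilon$ completes the proof. ∎

## Appendix B. Technical Lemmas

### B.1 Sampling a Needle System

**Lemma 3.** *Fix $h_0\in\mathcal H$. Let $(A,h)$ be a random element of $[K]\times\mathcal H$, let $A'$ be an independent copy of $A$, and put $\epsilon^2=\mathbb E(h-h_0)(A')^2$. For every $\eta>\eta_N(\mathcal H)$,*
$$\mathbb P\big((h-h_0)(A)\ge\eta\big)\le2\sqrt N\,\epsilon/\eta.$$

*Proof.* Suppose the event has probability $p>2\sqrt N\epsilon/\eta$. Draw $2N$ independent copies $(A_i,h_i)$ conditioned on it. For $i\ne j$,
$$\mathbb E(h_i-h_0)(A_j)^2\le\epsilon^2/p^2<\eta^2/(4N).$$
So each $i$ satisfies $\sum_{j\ne i}(h_i-h_0)(A_j)^2<\eta^2$ with probability at least $1/2$. In some outcome, $N$ indices satisfy this inequality. Its strictness forces their arms to be distinct. They form a needle system of height $\eta$, a contradiction. ∎

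### B.2 A Rank Bound

**Lemma 4.** *If an $N\times N$ matrix $Y$ has rank at most $d$, nonzero diagonal entries, and $\sum_{b\ne a}Y_{ab}^2\le\kappa Y_{aa}^2$ for all $a$, then $N\le(1+\kappa)d$.*

*Proof.* Scale the rows so that the diagonal entries equal one. Then $N^2=(\operatorname{tr}Y)^2\le d\|Y\|_F^2\le d(1+\kappa)N$. ∎

### B.3 Rescaling a Class

**Lemma 5.** *Let $K\ge3$, $A\ge1$ and $\mathcal H\subseteq[-2,2]^K$. Suppose that either*

- *$\mathfrak R_t(\mathcal H)\le At^\beta\log^2(2Kt)$ for all $t$, or*
- *$\m
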